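# Exact Data Rate and One-Bit Quantizer Design for Prescribed-Time Stabilization of Smooth Systems with a Controllable Homogeneous Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much quantized information is needed to bring a nonlinear system to rest at a prescribed time. The plant is smooth and control-affine, has bounded inputs, and admits a null-controllable homogeneous approximation of degree $-1$ whose dilation generator has trace $Q$. Suppose that the model is known and that a noiseless channel delivers $B(t)$ bits by time $t$, on any schedule fixed in advance. We prove that a neighborhood of the origin can be steered to the origin at time $T$ if and only if $B(t)-Q\log_2\frac1{T-t}$ is bounded below. Here $T$ is small in general and arbitrary for homogeneous plants. For homogeneous plants it follows that the coarsest discretely homogeneous quantizer gaining one dilation step $e^a$ per sample has $\Theta(e^{aQ})$ cells per step. We then show that a static two-cell sensor, read by a controller with memory, reaches the same exponent. At the sampling times $T(1-\rho^k)$, the sign of one output suffices if $2\rho^Q>1$, provided its leading part is observable and has a nondegenerate zero set. No binary sensor suffices if $2\rho^Q<1$. The sign of the product of the weighted coordinates works for every plant in the class.

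## I. Introduction

A digital controller knows the state only through the symbols that a quantizer sends it. One therefore wants to know how many symbols a control task needs, and how simple the quantizer can be.

For *asymptotic* stabilization much is known. The data-rate theorem expresses the least number of bits per unit time through the unstable eigenvalues [2], [3]. It extends to nonlinear plants with a controllable linearization [4], and sufficient rates are available for other nonlinear classes [5], [6]. Exponential and practical stabilization are treated in [7]–[9]. The coarsest quadratically stabilizing quantizer of a single-input linear plant is logarithmic [10]. Sign measurements are studied in [11], [12].

*Finite-time* stabilization is usually obtained from homogeneity of negative degree [13]. Quantized finite-time controllers for linear plants are designed in [14], [15]. Zhou, Polyakov, Zheng and Nagahara [1] recently introduced homogeneity with respect to a discrete dilation group. They proved that a sufficiently fine quantizer with this symmetry preserves the finite-time stability of a nonlinear homogeneous loop. They also made quantization efficiency a design goal. However, their fineness condition is qualitative and has no matching lower bound. Their quantizer is also read continuously, so its switching times carry information that is not counted.

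The classical theory does not supply the missing bound. A smooth homogeneous plant of negative degree has a nilpotent linearization, so the eigenvalue formula gives zero. Yet finitely many bits can steer only finitely many states exactly to the origin. We therefore ask: 1) *How fast must information arrive as the terminal time approaches?* 2) *Can a static quantizer with two cells deliver it at that speed?*

We answer both questions for smooth control-affine plants with a null-controllable homogeneous approximation of negative degree. The model is known, the channel is noiseless, and the initial state lies in a known neighborhood of the origin. The horizon $T$ is small unless the plant itself is homogeneous. Let $Q$ be the trace of the dilation generator when the degree is normalized to $-1$. The contributions are the following.

1) *Exact data rate.* For any fixed transmission schedule, stabilization at time $T$ is possible if and only if
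$$B(t)\ge Q\log_2\frac1{T-t}-\text{const}.$$
The critical rate is included. We also find the largest volume that can be steered, up to a factor independent of the schedule.

2) *Coarsest discretely homogeneous quantizer.* For a homogeneous plant, gaining one dilation step $e^a$ per sample takes $\Theta(e^{aQ})$ cells per step. The resulting sampled loop is globally finite-time stable.

3) *One-bit static sensors.* With a controller that has memory and a clock, the sign of one output reaches the exponent $Q$. The leading part of the output must be observable and have a nondegenerate zero set. The output $x_1\cdots x_n$ always qualifies. The critical rate itself can fail for such sensors, and does so for the position sensor of two or more integrators.

Several ingredients are borrowed. The lower bound is the usual volume count [2], [3], [8], and rescaling the quantizer is the zooming idea of [16]. Excursions that return to the origin come from Coron's return method [17]. Our code is related to digit expansions on nilpotent groups [18]. Bisecting a thickened uncertainty set is a device from contextual search [19]. The main new steps are a code for the nonlinear plant with bounded total redundancy, and a proof that ordinary observability makes almost every sign reading worth almost a full bit.

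Sections II and III give the background and the problem. Section IV constructs the controls that serve as digits. Section V proves the data-rate theorem, and Section VI treats one-bit sensors. Section VII contains examples. The longer proofs are in the Appendix.

*Notations:* $|x|=\max_i|x_i|$; $x_{<i}=(x_1,\dots,x_{i-1})$; $\operatorname{vol}$ is Lebesgue outer measure; $e^{tX}$ and $L_X$ are the flow and the Lie derivative of a vector field $X$; $\Phi'$ is the Jacobian matrix of $\Phi$; $\operatorname{sign}0=1$. The letter $C$ denotes a positive constant that may change from line to line.

## II. Preliminaries on Homogeneity

Fix weights $0<r_1\le\dots\le r_n$ and put, for $\tau>0$,
$$\mathbf d_\tau=\operatorname{diag}(\tau^{r_1},\dots,\tau^{r_n}),\qquad \|x\|_{\mathbf d}=\max_i|x_i|^{1/r_i},\qquad Q=\sum_i r_i .$$
The ball $\{\|x\|_{\mathbf d}\le\tau\}$ has volume $2^n\tau^Q$.

**Definition 1.** A function $h$ is homogeneous of degree $\nu$ if $h(\mathbf d_\tau x)=\tau^\nu h(x)$. A vector field $f$ is homogeneous of degree $\mu$ if $f(\mathbf d_\tau x)=\tau^\mu\mathbf d_\tau f(x)$. The weighted degree of a monomial $x^\alpha$ is $\sum_i r_i\alpha_i$. That of a polynomial is the largest weighted degree of its monomials.

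Let $f$ be smooth and homogeneous of degree $\mu<0$. Its $i$th component is a polynomial of weighted degree $r_i+\mu<r_i$, so it involves only $x_{<i}$. Such fields have zero divergence and span a finite-dimensional nilpotent Lie algebra [20]. Their combinations with bounded measurable coefficients can be integrated one coordinate at a time. The resulting flow maps are *unitriangular*: the $i$th component is $x_i$ plus a polynomial in $x_{<i}$.

**Remark 1.** For smooth fields, nothing is lost by using diagonal dilations. Suppose a smooth field is homogeneous for an anti-Hurwitz generator $G$, as in [1]. Then it is polynomial, and it is an eigenvector, with a real eigenvalue, of the operator induced by $G$. By the Jordan decomposition it has the same degree for the real-diagonalizable part of $G$, which has the same trace. After normalizing a degree $\mu<0$ to $-1$, one gets $Q=\operatorname{tr}G/|\mu|$.

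## III. Problem Formulation

Consider the plant
$$\dot x=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad x\in\mathbb R^n,\tag{1}$$
where the $f_j$ are smooth and $f_0(0)=0$. Fix exponents $s_1,\dots,s_m\ge0$ and put $s_0=0$. For a horizon $T$, the inputs are measurable and satisfy
$$|u_j(t)|\le (T-t)^{s_j},\qquad 0\le t<T.\tag{2}$$
The main case is $s_j=0$, which means bounded inputs. Positive exponents make the inputs vanish at $T$.

**Assumption 1.** For $j=0,\dots,m$, every monomial in the Taylor series at $0$ of the $i$th component of $f_j$ has weighted degree at least $r_i-1-s_j$.

The monomials for which equality holds form a homogeneous field $\hat f_j$ of degree $-1-s_j$. The *homogeneous approximation* of (1) is
$$\dot x=\hat f_0(x)+\sum_{j=1}^m u_j\hat f_j(x).\tag{3}$$
We call the plant homogeneous if it coincides with (3).

**Assumption 2.** System (3) can be steered from every point of some neighborhood of $0$ to $0$ in time $1$ with $|u_j|\le1$.

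Both assumptions are in force from now on. Assumption 2 holds if a continuous feedback vanishing at $0$ makes (3) asymptotically stable and homogeneous of degree $-1$. It also holds for many systems that have no continuous stabilizer.

**Definition 2.** A *schedule* is a nondecreasing right-continuous function $B:[0,T)\to\{0,1,2,\dots\}$. A *scheme* for it consists of an encoder and a controller. The encoder observes the state and has sent $B(t)$ bits by time $t$. The controller chooses $u(t)$, subject to (2), as a function of $t$ and these bits. The scheme *steers* a set if $x(T)=0$ for every initial state in that set. We take $u=0$ after $T$.

The following estimate is used throughout.

**Lemma 1.** There are $C,\gamma>0$ such that the following holds for all small $\tau$, and for all $\tau$ if the plant is homogeneous. Let $|u_j|\le\tau^{s_j}$ on an interval of length at most $\tau$. Let solutions $x$ of (1) and $\hat x$ of (3) coincide at an instant at which $\|x\|_{\mathbf d}\le\tau$. Then both exist on the whole interval, and there
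$$\|x\|_{\mathbf d}\le C\tau,\qquad |\mathbf d_\tau^{-1}(x-\hat x)|\le C\tau^\gamma .$$

*Proof.* Use the state $\xi=\mathbf d_\tau^{-1}x$, the time $t/\tau$ and the inputs $\tau^{-s_j}u_j$. This substitution leaves (3) unchanged. By triangularity, the solutions of (3) in question are uniformly bounded. The fields of (1) become $\tau^{1+s_j}\mathbf d_\tau^{-1}f_j(\mathbf d_\tau\xi)$. By Taylor's formula they differ from $\hat f_j$ by $O(\tau^\gamma)$ on compact sets. Gronwall's inequality gives the result. ∎

In particular, for small $T$ every trajectory with $x(T)=0$ satisfies
$$\|x(t)\|_{\mathbf d}\le C(T-t).\tag{4}$$

## IV. Translations Generated by the Controls

Let $\mathfrak g_0$ be the ideal generated by $\hat f_1,\dots,\hat f_m$ in the Lie algebra generated by $\hat f_0,\dots,\hat f_m$. Then $\mathbf G_0=\exp\mathfrak g_0$ is a connected Lie group of unitriangular maps. Put $\mathbf G_t=\mathbf G_0\circ e^{t\hat f_0}$. Every control of duration $t$ gives (3) a flow map in $\mathbf G_t$, and
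$$\mathbf G_t\circ\mathbf G_{t'}=\mathbf G_{t+t'},\qquad \mathbf d_\tau\circ\mathbf G_t\circ\mathbf d_\tau^{-1}=\mathbf G_{\tau t}.\tag{5}$$

**Lemma 2.**

(i) There are maps $\Theta_c\in\mathbf G_0$, polynomial in $c\in\mathbb R^n$, with $\Theta_0=\mathrm{id}$, $\Theta_c(0)=c$ and $\mathbf d_\tau\circ\Theta_c=\Theta_{\mathbf d_\tau c}\circ\mathbf d_\tau$, such that
$$\Theta_c(x)_i=x_i+c_i+\text{a polynomial in }(x_{<i},c_{<i}).\tag{6}$$

(ii) For each $\rho\in(0,1)$ there are $\Phi_*\in\mathbf G_{1-\rho}$ with $\Phi_*(0)=0$ and a neighborhood $\mathcal N$ of $\Phi_*$ in $\mathbf G_{1-\rho}$ with the following property. Every element of $\mathcal N$ is the flow map of (3) for some control of duration $1-\rho$ with $|u_j|\le\rho^{s_j}$.

*Proof.* (i) We have $\mathbf G_1=e^{\hat f_0}\circ\mathbf G_0$, and $e^{\hat f_0}$ fixes $0$. Assumption 2 therefore shows that the $\mathbf G_0$-orbit of $0$ contains a neighborhood of $0$. The orbit map has constant rank, so by Sard's theorem the fields of $\mathfrak g_0$ take every value at $0$.

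Since $\mathfrak g_0$ is spanned by homogeneous fields, it contains a field $Z_i$ of degree $-r_i$ whose value at $0$ is the $i$th basis vector. The $l$th component of $Z_i$ has degree $r_l-r_i$. It is thus $0$ for $l<i$ and $1$ for $l=i$.

Consequently $e^{b_nZ_n}\circ\dots\circ e^{b_1Z_1}$ has the form (6) with $b$ in place of $c$, and it has the required behavior under dilations. Its value $c$ at $0$ is a unitriangular function of $b$ that commutes with dilations. Solving for $b$ gives $\Theta_c$.

(ii) We use Krener's theorem [21]: if a family of smooth fields generates a Lie algebra of full rank at a point, then the set reachable from that point has interior points in every neighborhood of it.

Append a clock to (3) and lift the system to the Lie group $\{(t,\Phi):\Phi\in\mathbf G_t\}$. The constant controls with $|u_j|\le\rho^{s_j}$ generate its Lie algebra. Hence the set reachable from the identity has interior points $(t_1,\Phi_1)$ arbitrarily close to the identity.

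Put $\tau=\min\{\rho,(1-\rho)/2\}$. By Assumption 2 and scaling, a neighborhood of $0$ can be steered to $0$ in time $\tau$ with $|u_j|\le\tau^{s_j}$. Choose $t_1<\tau$ with $\Phi_1(0)$ in this neighborhood. Continue with a control that returns $\Phi_1(0)$ to $0$, and then with $u=0$ until time $1-\rho$. Composition with this fixed continuation maps interior points of the reachable set to interior points. Restricting to $t=1-\rho$ gives $\Phi_*$ and $\mathcal N$. ∎

In (6), changing $c_i$ translates the $i$th coordinate exactly and leaves the earlier coordinates unchanged. This exactness is what lets us reach the critical rate.

## V. Exact Data Rate

**Theorem 1.** Under Assumptions 1 and 2 there are $T_0\in(0,\infty]$ and $C>0$, with $T_0=\infty$ for a homogeneous plant, such that the following holds. For any finite $T\le T_0$ and any schedule $B$, put
$$V=\min\Big\{T^Q,\ \inf_{0\le t<T}2^{B(t)}(T-t)^Q\Big\}.$$

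(a) Every set steered by a scheme has volume at most $CV$.

(b) If $V>0$, some scheme steers a neighborhood of the origin of volume at least $V/C$.

In particular, a neighborhood of the origin can be steered if and only if
$$\inf_{0\le t<T}\Big(B(t)-Q\log_2\frac1{T-t}\Big)>-\infty .$$

Part (b) needs more than the usual zooming argument. Enclosing a sheared uncertainty set in a new box wastes a fixed fraction of a bit at each scale. At the critical rate, only a bounded total waste is allowed. The next lemma achieves this.

Consider, for $k\ge k_0$, the recursion
$$\xi_i^{k+1}=\lambda_i\big(\xi_i^k-c_i^k+p_i(\xi^k_{<i},c^k_{<i})\big)+e_i^k,\qquad \lambda_i=2^{r_i},\tag{7}$$
where the $p_i$ are polynomials with $p_i(0,0)=0$. Put
$$b_i^k=\lfloor r_i(k-k_0+1)\rfloor-\lfloor r_i(k-k_0)\rfloor .$$

**Lemma 3.** Given $\eta\in(0,1]$ and $C_0,\gamma>0$, there is $\eta'>0$ such that the following holds for all large $k_0$. There are sets of $2^{b_i^k}$ numbers in $[-\eta,\eta]$, fixed in advance, and a rule that selects $c_i^k$ from the corresponding set using only $\xi^{k_0}$ and the errors $e^l$ with $l<k$. Under this rule,
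$$|\xi^{k_0}|\le\eta'\ \text{ and }\ |e^k|\le C_02^{-\gamma k}\ \text{ for all }k\quad\Longrightarrow\quad|\xi^k|\le\eta\ \text{ for all }k.$$

The proof is given in Appendix A.

*Proof of Theorem 1.* For a homogeneous plant, scaling by $\tau$ maps schemes to schemes and multiplies both $V$ and all volumes by $\tau^Q$. It is therefore enough to treat small $T$. All trajectories below then stay in a fixed compact set. By Liouville's formula, their flow maps change volume by a uniformly bounded factor.

(a) At most $2^{B(t)}$ different controls are applied on $[0,t]$. By (4), each of them carries the steered states that receive it into a set of volume $C(T-t)^Q$. This gives the bound $C2^{B(t)}(T-t)^Q$. Estimate (4) at $t=0$ gives the bound $CT^Q$.

(b) Define $k_0$ by $2^{-k_0-1}<V^{1/Q}/2\le2^{-k_0}$, and put
$$\tau_k=2^{k_0-k-1}V^{1/Q},\qquad \xi^k=\mathbf d_{\tau_k}^{-1}x(T-\tau_k).$$
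Then $\tau_k\le2^{-k}$, and $k_0$ is large when $T_0$ is small. Apply $u=0$ until time $T-\tau_{k_0}$.

Use Lemma 2 with $\rho=1/2$. Choose $\eta\le1$ such that $\Theta_{-c}\circ\Phi_*\in\mathcal N$ for $|c|\le\eta$. On $[T-\tau_k,T-\tau_{k+1})$, apply the control that realizes $\Theta_{-c^k}\circ\Phi_*$, scaled by $\tau_k$. It satisfies (2).

By (6) and Lemma 1, the states $\xi^k$ obey (7), with $|e^k|\le C_02^{-\gamma k}$ whenever $|\xi^k|\le1$. Choose $c^k$ by Lemma 3, and suppose $|\xi^{k_0}|\le\eta'$. Induction gives $|\xi^k|\le\eta$ for all $k$: at each step, apply the lemma to the errors produced so far, extended by zeros. Lemma 1 then gives $x(t)\to0$ as $t\to T$.

Since the model is known, the encoder can compute every $c^k$ from $x(0)$. It sends their indices in order. The vectors $c^{k_0},\dots,c^k$ take
$$\sum_i\lfloor r_i(k-k_0+1)\rfloor\le Q(k-k_0+1)=\log_2(V/\tau_k^Q)\le B(T-\tau_k)$$
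bits, so each arrives in time.

The steered set contains the preimage of $\mathbf d_{\tau_{k_0}}[-\eta',\eta']^n$ under the uncontrolled flow. This preimage is well defined by Lemma 1. It is a neighborhood of $0$ of volume at least $V/C$. ∎

We now turn to static quantizers with the discrete symmetry of [1]. Let the plant be homogeneous and fix $a>0$. Partition the fundamental domain
$$\Omega_a=\{e^{-a}<\|x\|_{\mathbf d}\le1\}$$
into cells. Assign to each cell one bounded control of finite duration that carries it into $\{\|x\|_{\mathbf d}\le e^{-a}\}$. Extend the cells and controls to $\mathbb R^n\setminus\{0\}$ by the dilations $\mathbf d_{e^{ak}}$, $k\in\mathbb Z$, and assign $u=0$ to the origin. The loop reads the cell, applies its control, and then samples again. Let $N(a)$ be the least possible number of cells in $\Omega_a$.

**Corollary 1.** For a homogeneous plant satisfying Assumption 2,
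$$e^{aQ}-1\le N(a)\le Ce^{aQ},$$
with $C$ independent of $a$. The upper bound holds with controls of duration at most $T_1$ and with $|u_j|\le T_1^{s_j}$ on $\Omega_a$, where $T_1$ is also independent of $a$. The resulting sampled loop is globally finite-time stable.

*Proof.* Flows preserve volume, so each cell has volume at most $2^ne^{-aQ}$. Since $\operatorname{vol}\Omega_a=2^n(1-e^{-aQ})$, the lower bound follows.

For the upper bound, omit the waiting phase from the construction in Theorem 1(b), and rescale it so that its initial box contains the unit ball. This gives $T_1\ge1$ such that, for every $l\ge1$, at most $2^{Ql}$ controls carry the unit ball into the ball of radius $2^{-l}T_1$. They have the stated bounds. The least $l$ with $2^{-l}T_1\le e^{-a}$ gives $N(a)\le(2T_1e^a)^Q$.

A state in $\mathbf d_{e^{ak}}\Omega_a$ reaches the ball of radius $e^{a(k-1)}$ within time $T_1e^{ak}$. Meanwhile it stays in the ball of radius $CT_1e^{ak}$. The second bound gives Lyapunov stability, and summing the first gives a finite settling time. ∎

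## VI. One-Bit Quantizer Design

The encoder of Theorem 1 sees the whole state and performs computations. We now replace it by a comparator
$$\mathfrak q(x)=\operatorname{sign}h(x),$$
read at the discretely homogeneous instants $t_k=T(1-\rho^k)$, $k\ge0$, where $0<\rho<1$. The controller may use all past readings.

The output $h$ is smooth, vanishes at $0$, and has a nonzero Taylor series there. Let $\hat h$ be the part of that series of lowest weighted degree $\nu$. A zero $z$ of $\hat h$ is *regular* if $d\hat h(z)\ne0$. Let $\mathcal H$ be the span of $\hat h$ and its iterated Lie derivatives along $\hat f_0,\dots,\hat f_m$.

**Definition 3.** The polynomial $\hat h$ is *reduced* if no nonzero polynomial of weighted degree less than $\nu$ vanishes at all its regular zeros. It is *observable* if the differentials $d\varphi(0)$, $\varphi\in\mathcal H$, have rank $n$.

The second property is the classical rank condition [22]. The first excludes outputs such as $x_1^2$, whose sign says nothing. It holds whenever $d\hat h(0)\ne0$. In that case the zero set is a graph that expresses a coordinate of weight $\nu$ through the others, and a polynomial of lower weighted degree cannot contain that coordinate.

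**Theorem 2.** Let Assumptions 1 and 2 hold, and let $T\le T_0$ be finite.

(a) If $2\rho^Q>1$ and $\hat h$ is reduced and observable, then a controller that reads only the bits $\mathfrak q(x(t_k))$ steers a neighborhood of the origin. For some $\varepsilon_0>0$ it still does so under additive disturbances of size at most $\varepsilon_0(T-t)^{r_i-1}$ in $\dot x_i$ and errors of size at most $\varepsilon_0(T-t_k)^\nu$ in $h$.

(b) If $2\rho^Q<1$, no scheme that sends one bit at each $t_k$ steers a neighborhood of the origin.

(c) If the plant and the output are homogeneous and $h$ is not observable, then no controller steers a neighborhood of the origin, even with exact continuous measurement of $h$.

The proof is given in Appendix B.

For a homogeneous plant with a reduced homogeneous output, this gives a dichotomy. Either the exact output is insufficient, or its sign is sufficient at every rate above the limit of Theorem 1. Moreover, one fixed sensor serves all plants.

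**Corollary 2.** Let Assumptions 1 and 2 hold in the coordinates $x$, let $T\le T_0$ be finite, and let $2\rho^Q>1$. Then the conclusion of Theorem 2(a) holds for
$$\mathfrak q(x)=\operatorname{sign}(x_1x_2\cdots x_n).$$

*Proof.* A polynomial that vanishes at the regular zeros of $h=x_1\cdots x_n$ vanishes on every coordinate hyperplane. It is therefore divisible by $h$, so $h$ is reduced.

The space $\mathcal H$ is finite-dimensional and invariant under the Lie derivatives, so it contains $h\circ\Theta_z$ for every $z$. Take $z$ whose only zero coordinate is $z_i$. Then $d(h\circ\Theta_z)(0)$ is a nonzero multiple of the $i$th row of the unitriangular matrix $\Theta_z'(0)$. These rows, for $i=1,\dots,n$, are independent. Hence $h$ is observable. ∎

By Theorem 1, an unrestricted encoder succeeds even when $2\rho^Q=1$. The strict inequality in Theorem 2(a) nevertheless cannot be dropped.

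**Proposition 1.** Consider $y^{(n)}=u$ with $|u|\le1$ and $n\ge2$. A neighborhood of the origin can be steered from the readings $\operatorname{sign}y(t_k)$ if and only if
$$2\rho^{n(n+1)/2}>1.$$

The proof is given in Appendix C.

## VII. Examples

In all the examples the inputs are bounded, so $s_j=0$.

**Example 1 (linear plants).** Let $\dot x=Fx+Eu$ be controllable, with controllability indices $\kappa_j$. Choose coordinates adapted to the subspaces $\operatorname{im}[E,\dots,F^{l-1}E]$, and give weight $l$ to the directions added at stage $l$. Both assumptions hold, and
$$Q=\tfrac12\sum_j\kappa_j(\kappa_j+1).$$
The eigenvalues of $F$ do not affect this exponent. A triple integrator needs six bits each time the remaining time is halved. The sign of its position suffices exactly when $\rho>2^{-1/6}\approx0.891$.

**Example 2 (nonholonomic plants).** A bracket-generating driftless system satisfies both assumptions in privileged coordinates, and $Q$ is its homogeneous dimension at the origin [23]. The unicycle
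$$\dot x_1=u_1,\qquad\dot x_2=u_2\cos x_1,\qquad\dot x_3=u_2\sin x_1$$
has weights $(1,1,2)$, so $Q=4$. Although it has no continuous static stabilizer, it can be parked locally from $\operatorname{sign}(x_1x_2x_3)$ whenever $\rho>2^{-1/4}\approx0.841$.

**Example 3 (degenerate linearization).** Consider
$$\dot x_1=u,\qquad \dot x_2=x_1^3,\qquad h=x_2 .$$
The linearization is neither controllable nor observable. The weights are $(1,4)$, so $Q=5$. To verify Assumption 2, first bring $x_1$ to zero. A triangular excursion of $x_1$ of height $\pm b$ then changes $x_2$ by $\pm b^4/2$. The output is reduced, and it is observable because $L_{f_1}^2L_{f_0}h=6x_1$. Thus $\operatorname{sign}x_2$ suffices for $\rho>2^{-1/5}\approx0.871$, and no binary sensor suffices below this value.

## VIII. Conclusion

For smooth control-affine plants with a null-controllable homogeneous approximation of negative degree, the normalized trace $Q$ of the dilation generator is the exact information cost of local stabilization at a short prescribed time. Each halving of the remaining time costs $Q$ bits, up to a bounded total. For homogeneous plants, the same number gives the order of the cell count of the coarsest sampled discretely homogeneous quantizer. A fixed comparator suffices at every rate above the limit.

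Plants of nonnegative degree, including the fixed-time case of [1], are not covered. Nonsmooth plants and comparator control without a known bound on the initial state are also left open.

## Appendix

### A. Proof of Lemma 3

We quantize each coordinate together with all the future drift that the earlier coordinates will cause in it. To make that drift predictable, the digits of earlier coordinates are fixed further in advance.

**Constants.** Put $\eta_n=\eta$. For $i=n,\dots,2$, choose $\eta_{i-1}\le\eta_i$ so that
$$|p_i|\le(1-\lambda_i^{-1})\eta_i/8$$
whenever all arguments of $p_i$ are at most $\eta_{i-1}$ in absolute value. Note that $p_1=0$. Put $\eta'=\eta_1/8$.

Choose $K\ge2$ so that $p_i$ and the right-hand side of (7) are $K$-Lipschitz in $\xi$ for $|\xi_{<i}|,|c_{<i}|\le1$. Choose $\theta\in(0,1)$ so close to $1$ that
$$q_0:=K^{1/\theta-\theta^n}\,2^{-\gamma\theta^n}<1 .$$

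By *data* we mean an initial state and an entire error sequence within the bounds of the lemma. We construct the rule by induction on $i$ so that, for all data and all $k$:

- (P1) $|\xi_i^k|\le\eta_i$ and $|c_i^k|\le\eta_i$;
- (P2) $c_i^k$ depends only on $\xi^{k_0}$ and on the errors $e^l$ with $l<\theta^{n-i}k$.

Suppose this has been done for the coordinates before $i$. Given the data, these coordinates form a closed subsystem, so they are already defined for all times.

**Reduction to a scalar recursion.** Put
$$Y^k=\xi_i^k+\sum_{l\ge k}\lambda_i^{k-l}\,p_i(\xi^l_{<i},c^l_{<i}).$$
By (P1) for the earlier coordinates, $|Y^k-\xi_i^k|\le\eta_i/8$. Substitution into (7) gives
$$Y^{k+1}=\lambda_i(Y^k-c_i^k)+e_i^k.\tag{8}$$

**Prediction of $Y^k$.** We now argue by induction on $k$. Suppose that $c_i^l$ is defined and satisfies (P2) for $l<k$. Then $Y^k$ is defined for all data. Replace by zero every error $e^l$ with $l\ge\theta^{n-i}k$, and mark the resulting quantities with a tilde.

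By (P2), we have $\tilde c_i^l=c_i^l$ for $l<k$, and $\tilde c^l_{<i}=c^l_{<i}$ for $l\le k/\theta$. The two runs coincide up to step $\theta^nk$. After that, their errors differ by at most $C_02^{-\gamma\theta^nk}$ per step. Both runs satisfy (P1) in the earlier coordinates, so the Lipschitz bound applies. Summing a geometric series gives
$$|\xi_i^k-\tilde\xi_i^k|\le C_0q_0^k,\qquad |\xi^l_{<i}-\tilde\xi^l_{<i}|\le C_0q_0^k\quad(l\le k/\theta).$$
The terms with $l>k/\theta$ contribute at most $C\lambda_i^{-(1/\theta-1)k}$ to $Y^k-\tilde Y^k$. Hence
$$|Y^k-\tilde Y^k|\le\delta_k:=Cq_1^k,$$
where $C$ and $q_1<1$ do not depend on $k_0$ or on the data.

**The rule.** Define numbers $w^k$, independent of the data, by
$$w^{k_0}=\eta_i/4,\qquad w^{k+1}=\lambda_i2^{-b_i^k}w^k+2\lambda_i\delta_k+C_02^{-\gamma k}.$$
Divide $[-w^k,w^k]$ into $2^{b_i^k}$ equal intervals. Let $c_i^k$ be the midpoint nearest to $\tilde Y^k$, taking the smaller one in a tie. This choice satisfies (P2).

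If $|Y^k|\le w^k$, then $|Y^k-c_i^k|\le2^{-b_i^k}w^k+2\delta_k$, and (8) gives $|Y^{k+1}|\le w^{k+1}$. Since $|Y^{k_0}|\le\eta_i/4$, we have $|Y^k|\le w^k$ for all $k$.

By the definition of $b_i^k$, every product of consecutive factors $\lambda_i2^{-b_i^k}$ is less than $2$. Therefore, for large $k_0$,
$$w^k\le\frac{\eta_i}2+2\sum_{l\ge k_0}\big(2\lambda_i\delta_l+C_02^{-\gamma l}\big)\le\frac{3\eta_i}4 .$$
This proves (P1) and completes the induction. ∎

### B. Proof of Theorem 2

We prove (a) in four steps.

**Step 1: A local model.** Put $\tau_k=\rho^kT$, $\xi^k=\mathbf d_{\tau_k}^{-1}x(t_k)$ and $D=\mathbf d_{1/\rho}$. Take $\Phi_*$ and $\mathcal N$ from Lemma 2. Choose $\delta\in(0,1/2]$ and a neighborhood $\mathcal N'$ of $\Phi_*$ in $\mathbf G_{1-\rho}$ such that
$$\Theta_{D^{-1}z}\circ\Theta_{D^{-1}c}\circ g\circ\Theta_{z^-}^{-1}\in\mathcal N\tag{9}$$
whenever $g\in\mathcal N'$ and $|z|,|z^-|,|c|\le\delta$.

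Call $(z,g)$ a *move* if $z$ is a regular zero of $\hat h$ with $|z|\le\delta$, and $g\in\mathcal N'$ fixes $0$. Moves exist, because a reduced polynomial has regular zeros and their set is invariant under dilations. Put
$$A=Dg'(0),\qquad \ell_z=d(\hat h\circ\Theta_z)(0).$$
For a move, $\ell_z\ne0$. The matrix $A$ is lower triangular with diagonal entries $\rho^{-r_i}$, so $\det A=\rho^{-Q}<2$. Fix a finite set $\mathcal M$ of moves whose row vectors $\ell_zA$ span the same space as those of all moves.

Write $\xi^k=\Theta_{z^-}(\zeta)$, where $z^-$ is the point used in the previous move. Given a move in $\mathcal M$ and a small vector $c$, apply on $[t_k,t_{k+1})$ the control that realizes (9), scaled by $\tau_k$. Write $\xi^{k+1}=\Theta_z(\zeta^+)$. For small $\zeta$, Lemmas 1 and 2 give $\zeta^+=\Theta_c(Dg(\zeta))+O(\tau_k^\gamma)$. After decreasing $\gamma$ if necessary, we obtain
$$\begin{aligned}\zeta^+&=A\zeta+c+O(|\zeta|^2+|c|^2+\tau_k^\gamma),\\ \tau_{k+1}^{-\nu}\,h(x(t_{k+1}))&=\ell_z\zeta^++O(|\zeta^+|^2+\tau_k^\gamma).\end{aligned}\tag{10}$$

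**Step 2: A nonzero direction is invisible at no more than $\nu$ steps.** Let $A_l=Dg_l'(0)$, $l\ge0$, come from any sequence of moves. Suppose that a vector $v$ satisfies
$$\ell_zA\,A_{k-1}\cdots A_0v=0\quad\text{for all }(z,g)\in\mathcal M\tag{11}$$
for more than $\nu$ values of $k$. We claim that $v=0$.

Fix one such $k$. By the choice of $\mathcal M$, equation (11) holds for every move. The $i$th entry of $\ell_z$ is a homogeneous polynomial in $z$ of degree $\nu-r_i$. So for fixed $g$, the left side of (11) is a polynomial in $z$ of weighted degree less than $\nu$. It vanishes at the small regular zeros of $\hat h$. By analyticity along dilation orbits, it vanishes at all regular zeros. Since $\hat h$ is reduced, it vanishes for every $z\in\mathbb R^n$.

Each $\Phi\in\mathbf G_{1-\rho}$ near $\Phi_*$ can be written as $\Theta_{\Phi(0)}\circ g$ with $g\in\mathcal N'$ and $g(0)=0$. Hence
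$$d\big(\hat h\circ D\Phi\circ Dg_{k-1}\circ\dots\circ Dg_0\big)(0)\,v=0$$
for these $\Phi$. By analyticity this holds for all $\Phi\in\mathbf G_{1-\rho}$. Move the factors $D$ to the left with (5), and use the homogeneity of $\hat h$. This gives
$$d\big(\hat h\circ\Psi\circ e^{t\hat f_0}\big)(0)\,v=0\quad\text{for all }\Psi\in\mathbf G_0\tag{12}$$
at $t=1-\rho^{k+1}$.

The polynomial $\hat h\circ\Psi$ has weighted degree at most $\nu$, and $L_{\hat f_0}$ lowers weighted degrees by one. The left side of (12) is therefore a polynomial in $t$ of degree at most $\nu$. It has more than $\nu$ roots, so (12) holds for all real $t$.

Every composition of flows of $\hat f_0,\dots,\hat f_m$ has the form $\Psi\circ e^{t\hat f_0}$. Differentiating with respect to the flow times at zero gives $d\varphi(0)v=0$ for all $\varphi\in\mathcal H$. Observability now implies $v=0$.

**Step 3: Bisection for the linear model.** The finitely many matrices $A^{-1}$ from $\mathcal M$ are lower triangular with diagonal entries in $(0,1)$. Take a centered box $\mathbb B$ whose side lengths increase rapidly enough with the index. Then $(1+\epsilon)\mathbb B\subset A\mathbb B$ for all these $A$ and some $\epsilon>0$. Normalize each $\ell_z$ by a positive factor to a functional $\ell$ with $\max_{\mathbb B}\ell=1$.

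Consider states and readings $\sigma\in\{-1,1\}$ that satisfy
$$\zeta^+\in A\zeta+c+\epsilon\mathbb B,\qquad \sigma\,\ell\zeta^+\ge-1,\tag{13}$$
starting from $\zeta\in\mathbb B$. The controller maintains a convex body $W\supset\zeta+\mathbb B$, initially $W=2\mathbb B$. At each step it does the following.

1. It chooses the move in $\mathcal M$ that maximizes the length $\omega$ of the interval $\ell AW$.
2. It chooses $c\in-AW$ so that the hyperplane $\ell=0$ halves the volume of $AW+c$.
3. After reading $\sigma$, it sets $W^+=(AW+c)\cap\{\sigma\ell\ge-2\}$.

By (13) and the choice of $\mathbb B$, we have $W^+\supset\zeta^++\mathbb B$.

A convex body contains the two cones that join any section $\ell=\text{const}$ to points where $\ell$ is extreme. Hence the density of $\ell$ under the uniform distribution on $AW+c$ is at most $n/\omega$. It follows that
$$\operatorname{vol}W^+\le\rho^{-Q}\Big(\frac12+\frac{2n}{\omega}\Big)\operatorname{vol}W .$$

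Since $2\rho^Q>1$, we can choose $\omega_0$ with $q:=\rho^{-Q}(1/2+2n/\omega_0)<1$. Call a step *poor* if $\omega<\omega_0$. A poor step multiplies the volume by at most $2$, and any other step by at most $q$. Choose an integer $M>\nu$ with $2^\nu q^{M-\nu}\le1$, and divide time into blocks of $M$ steps.

If a block has at most $\nu$ poor steps, the volume does not increase over the block.

Suppose instead that it has more. Denote its bodies by $W_0,\dots,W_M$ and its matrices by $A_0,\dots,A_{M-1}$. Any difference of two points of $W_M$ has the form $A_{M-1}\cdots A_0v$, where $A_{k-1}\cdots A_0v\in W_k-W_k$ for every $k$. At each poor step,
$$|\ell A\,A_{k-1}\cdots A_0v|\le\omega_0\quad\text{for all moves in }\mathcal M .$$
By Step 2, these functionals of $v$ have rank $n$. There are only finitely many sequences of moves and sets of poor steps in a block. So $v$, and with it the diameter of $W_M$, is bounded by a fixed constant.

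Together the two cases bound $\operatorname{vol}W$ uniformly at all steps. A convex body of bounded volume that contains a translate of $\mathbb B$ has bounded diameter. Since $0\in AW+c$ and $W^+\subset AW+c$, the bodies also stay in a fixed bounded set. Thus $\zeta$, $c$ and $AW+c$ are bounded by one constant, as long as (13) has held at all earlier steps.

**Step 4: Return to the plant.** Apply $u=0$ until $t_{k_0}$ and start with $z^-=0$. Consider the neighborhood of initial states whose undisturbed solutions satisfy $\xi^{k_0}\in\frac12\eta\mathbb B$. For small $\varepsilon_0$, their disturbed solutions satisfy $\xi^{k_0}\in\eta\mathbb B$. Run the rule of Step 3 on $\zeta/\eta$ and $c/\eta$.

Disturbances and measurement errors add $O(\varepsilon_0)$ to both lines of (10). After division by $\eta$, the remainders there are
$$O\big(\eta+(\tau_{k_0}^\gamma+\varepsilon_0)/\eta\big).$$
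Choose first $\eta$ small, then $k_0$ large, and then $\varepsilon_0$ small. By induction, (13) holds at every step, $|c|\le\delta$, and $|\xi^k|\le1$. The rescaled state is also bounded between samples, as in Lemma 1. Hence $x(t)\to0$ as $t\to T$, which proves (a).

**Part (b).** Here $2^{B(t_k)}(T-t_k)^Q=2T^Q(2\rho^Q)^k\to0$, so Theorem 1(a) applies.

**Part (c).** The finite-dimensional space $\mathcal H$ is invariant under composition with every element of every $\mathbf G_t$. The maps $\Theta_c$ therefore show that the differentials of its elements have the same rank at all points. Suppose this rank is less than $n$. The constant rank theorem gives nonzero states $x_0$, arbitrarily close to $0$, with $\varphi(x_0)=\varphi(0)$ for all $\varphi\in\mathcal H$.

The states $x_0$ and $0$ produce the same output under every control, so a controller applies the same control to both. Its flow map is injective. The two states cannot both reach the origin at time $T$. ∎

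### C. Proof of Proposition 1

The weights are $1,\dots,n$, so $Q=n(n+1)/2$. The output $y$ is reduced and observable. By Theorem 2, it remains to exclude $2\rho^Q=1$. Scale to $T=1$, and suppose that a compact convex neighborhood of the origin is steered.

Describe an initial state by its free response
$$P(\tau)=\sum_{i=0}^{n-1}a_i\tau^i,\qquad\tau=1-t.$$
The reading at $t_k$ compares $P(\rho^k)$ with a threshold determined by the earlier readings. Thus each word of $k$ readings defines a convex cell in the space of coefficients $a$.

Two states in one cell receive the same control until $t_k$. By (4) and Taylor's formula, the cell has width at most $C\rho^{k(n-i)}$ in the coordinate $a_i$. Its volume is therefore at most $C\rho^{kQ}=C2^{-k}$.

**Some cell has no small descendants.** Choose the readings by fair coin tosses, and let $X_k$ be $2^k$ times the volume of the resulting cell. This is a bounded martingale with positive mean. Hence there is $\kappa>0$ with $\Pr(X_k\ge2\kappa)\ge\kappa$ for all $k$.

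Fix $L$. The probability that some continuation by $L$ readings changes $X_k$ by more than $\kappa$ is at most
$$2^L\,\mathbb E|X_{k+L}-X_k|/\kappa .$$
This tends to zero by martingale convergence. So for every $L$ there is a cell, of some depth $k$, with $X_k\ge2\kappa$ and with $X_{k+L}\ge\kappa$ for all its descendants.

Divide $a_i$ by $\rho^{k(n-i)}$, and count depth from this cell. It now has volume at least $2\kappa$ and bounded diameter. It therefore contains a ball whose radius is independent of $L$. Each descendant of depth $L$ has volume at least $\kappa2^{-L}$. The subsequent cuts are hyperplanes $P(\rho^j)=\text{const}$, $j\ge0$.

**A corner forces a small descendant.** Descendants of depth $l$ have diameter at most $C\rho^l$. Hence there is $L_0$, independent of $L$, such that the descendant of depth $L_0$ containing the center of the ball lies strictly inside the ball. For $L\ge L_0$, its closure $\Pi$ is a polytope of positive volume. All its facets lie in hyperplanes $P(\rho^j)=\text{const}$ with $j<L_0$.

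An edge direction of $\Pi$ is a nonzero polynomial of degree at most $n-1$ that vanishes at $n-1$ of the points $\rho^j$, $j<L_0$. There are finitely many such directions, and each has a nonzero constant term. Let $a^*$ be a vertex that maximizes $a_0$. The set $\Pi-a^*$ lies in the cone generated by the edges leaving $a^*$. Therefore
$$|a-a^*|\le C(a_0^*-a_0)\qquad(a\in\Pi),$$
with $C$ independent of $L$.

Some descendant of depth $L$ inside $\Pi$ has $a^*$ in its closure. Its width in $a_0$ is at most $C\rho^{nL}$, so its volume is at most $C\rho^{n^2L}$. This gives
$$\kappa\le C\,(2\rho^{n^2})^L\qquad\text{for all }L\ge L_0 .$$
For $n\ge2$ we have $n^2>Q$, and hence $2\rho^{n^2}<1$. Letting $L\to\infty$ gives a contradiction. ∎
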